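# Natural Gradient Flows for Continuous-time Linear Quadratic Control that Forget the Initial Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Mesbahi and Mesbahi placed the natural gradient flow for the continuous-time Linear-Quadratic-Regulator (LQR) in a family of Riemannian gradient flows, one for each power $Y^\gamma$ of the closed-loop Gramian. They proved exponential convergence at rates that depend on the initial gain. We ask for which $\gamma$ this dependence can be removed.

First, we show that for controllable single-input systems and $1<\gamma<2$, the error at time $t$ is at most $Ct^{-p}e^{-rt}$, with the same constants for all stabilizing initial gains. This range is exact, and it excludes both the gradient flow ($\gamma=0$) and the usual natural gradient flow ($\gamma=1$). For fully actuated systems the exact range is $1<\gamma<3$, while for a double integrator with two identical actuators no exponent works.

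We then examine gradient dominance in these metrics. It holds globally for every system only when $\gamma=2$. For each controllable underactuated system of order at least three, it fails for all $\gamma<2$, including the natural gradient metric.

## 1 Introduction

The optimal LQR gain is classically obtained from the algebraic Riccati equation [1], for instance by Kleinman's iteration [2]. Interest in reinforcement learning has revived a different approach, in which the cost $f(K)$ is minimized directly over the set $\mathcal H$ of stabilizing gains. This problem is not convex. Nevertheless, the cost is gradient dominated in discrete time [3, 4], and gradient dominated on each sublevel set in continuous time [5, 6, 7]; see [8] for a unified treatment.

The restriction to sublevel sets reflects a real difference between the two settings. In continuous time the gradient can stay bounded while the gain and the cost grow, so the gradient flow may need time proportional to the initial cost [9, 10]. Cui, Jiang and Sontag [11] proved a saturated gradient inequality that holds on all of $\mathcal H$. Their Lyapunov function for the natural gradient flow also gives a convergence time logarithmic in the initial cost. Overparameterization has been studied as another route to exponential rates [12]. All of these time bounds diverge as the initial gain becomes large or approaches instability. In general optimization, bounds free of the initial condition have been obtained by rescaling the gradient by powers of its norm, under a global gradient dominance assumption [13].

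Bu, Mesbahi and Mesbahi [5, §5], in parallel with [4], consider the flows
$$\dot K_t=-\nabla f(K_t)\,Y(K_t)^{-\gamma},$$
where $Y(K)$ is the closed-loop Gramian. They suggest that exponents other than $\gamma=1$ can be preferable, but their guarantee has the same form for every $\gamma$: an exponential rate determined by the initial sublevel set.

In this paper we ask which exponents remove the dependence on the initial gain. To our knowledge the question has not been studied. For controllable single-input systems of order $n$, the answer is as follows.

| Exponent | Worst-case time to reduce the cost gap from $\alpha$ to $1$ | Global gradient dominance |
|---|---|---|
| $0\le\gamma<1$ | at least of order $\alpha^{1-\gamma}$ | never |
| $\gamma=1$ | of order $\log\alpha$ | if and only if $n\le2$ |
| $1<\gamma<2$ | **bounded** | if and only if $n\le 2$ |
| $\gamma=2$ | at most of order $\log\alpha$, attained by the double integrator | always |
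| $\gamma>2$ | at least a power of $\alpha$ for the double integrator | fails for the double integrator |

The logarithmic upper bound at $\gamma=1$ follows from [11]. Gradient dominance at $\gamma=2$, with the resulting upper bound, is an inequality of [5]. The behavior at $\gamma=0$ is discussed in [9, 10].

Our main result is the middle row. As the last column shows, it cannot be proved through gradient dominance: there are gains of arbitrarily large cost at which the relative decrease of the cost is arbitrarily slow. We show that at such gains the norm of the gain decreases quickly instead. The main tool is the quasi-Newton update of [5, §6], taken at the endpoint of its stepsize range.

The paper is organized as follows. In §2 and §3 we fix notation and collect basic estimates. The uniform convergence theorem is proved in §4, and its sharpness in §5. Gradient dominance is treated in §6, and §7 concludes. Two longer computations are given in the appendices.

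## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and order the eigenvalues of a symmetric matrix as $\lambda_1\le\lambda_2\le\cdots$. For $Y\succ0$ and $s\in\mathbb R$, put
$$\|M\|_{Y^s}^2=\operatorname{Tr}(M^\top MY^s).$$
The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the problem data and on $\gamma$, but not on the gain. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Positive constants $c,C$ may change from line to line.

We use the following standard facts.

**Proposition 2.1.**

(a) For $M\ne0$, the function $s\mapsto(\|M\|_{Y^s}/\|M\|)^{1/s}$ is nondecreasing on $\mathbb R\setminus\{0\}$. In particular, for $0\le s\le1$ and $\sigma\ge0$,
$$\|M\|_{Y^s}\le\|M\|^{1-s}\|M\|_Y^{s},\qquad \|M\|_{Y^{-\sigma}}\ge\|M\|^{1+\sigma}\|M\|_Y^{-\sigma}.$$

(b) For real row vectors, $\|a\|\|b\|\le\|a^\top b+b^\top a\|\le2\|a\|\|b\|$.

(c) A function defined by a first-order formula in real polynomial equations and inequalities is semialgebraic. If a semialgebraic function $\psi(L)$ tends to $+\infty$ as $L\to\infty$, then $\psi(L)\ge L^\theta$ for some $\theta>0$ and all large $L$.

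(d) Let $(A,B)$ be controllable, with $\operatorname{rank}B=q$. There is a basis, divided into blocks of sizes $n_1\ge\dots\ge n_q$, in which the range of $B$ is spanned by the last vectors of the blocks. In this basis, the matrices $A-BK$ are exactly those that agree with the block diagonal upper shift outside the last row of each block.

Part (a) is the power mean inequality, and (b) follows by expanding the square. Part (c) consists of the Tarski–Seidenberg theorem and the Puiseux expansion at infinity [14]. Part (d) is the Brunovský form [15].

## 3 Problem Setup and Basic Estimates

### 3.1 The cost function and its gradient flows

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $u=-Kx$. Throughout, $(A,B)$ is controllable, $R\succ0$, $\Sigma\succ0$ and $Q\succeq0$, and the imaginary-axis eigenvalues of $A$ are $(Q,A)$-observable. The system is *fully actuated* if $\operatorname{rank}B=n$, and *underactuated* otherwise.

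Let $A_K=A-BK$ and $\mathcal H=\{K:A_K\text{ is Hurwitz}\}$. For $K\in\mathcal H$, define $X$ and $Y$ by
$$A_K^\top X+XA_K+Q+K^\top RK=0,\qquad A_KY+YA_K^\top+\Sigma=0,\tag{1}$$
and put
$$f(K)=\operatorname{Tr}(X\Sigma),\qquad N=RK-B^\top X.$$
We recall from [5, §3] that $f$ is real analytic, has compact sublevel sets, and satisfies $\nabla f=2NY$. It has a unique minimizer $K_*$, at which $N=0$. Quantities evaluated at $K_*$ carry a star, and
$$V(K)=f(K)-f(K_*).$$

For $\gamma\ge0$, the gradient flow of $f$ in the Riemannian metric $\|\cdot\|_{Y^\gamma}$ is
$$\dot K_t=-2N_tY_t^{1-\gamma}.\tag{2}$$
Along this flow,
$$-\dot V=\|\dot K\|_{Y^\gamma}^2=4\|N\|^2_{Y^{2-\gamma}}.\tag{3}$$
Each trajectory therefore stays in a compact sublevel set and exists for all $t\ge0$.

### 3.2 Estimates valid on all of $\mathcal H$

Put $D=K-K_*$ and $P=X-X_*$, so that $N=RD-B^\top P$. Subtracting the Lyapunov equations for $X$ and $X_*$, as in [5, §3.4], gives the two equivalent identities
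$$A_K^\top P+PA_K+D^\top RD=0,\tag{4}$$
$$A_*^\top P+PA_*=D^\top RD-D^\top N-N^\top D.\tag{5}$$
Taking the trace of (5) against $Y_*$ gives an identity used in [11]:
$$V+\operatorname{Tr}(D^\top RDY_*)=2\operatorname{Tr}(D^\top NY_*).\tag{6}$$

The next estimates are variants of those in [5, 11].

**Lemma 3.1.** For all $K\in\mathcal H$:

(a) $V\asymp\|P\|\asymp\|D\|_Y^2$;

(b) $1/\lambda_1(Y)\lesssim1+\|D\|$, $\ \|D\|^2\lesssim V+V^2$, and $\operatorname{Tr}Y\lesssim1+V$;

(c) $\|D\|\lesssim\|N\|$ and $V\lesssim\|N\|^2$.

*Proof.* By (4), $P\succeq0$ and $V=\operatorname{Tr}(P\Sigma)=\operatorname{Tr}(D^\top RDY)$. This gives (a).

If $v$ is a unit eigenvector for $\lambda_1(Y)$, then (1) gives $2\lambda_1(Y)\,v^\top A_Kv=-v^\top\Sigma v$. This proves the first bound in (b). Hence $V\gtrsim\|D\|^2/(1+\|D\|)$, which proves the second. For the third, let $A_*^\top Z+ZA_*+I=0$ and take the trace of the equation for $Y$ against $Z$:
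$$\operatorname{Tr}Y=\operatorname{Tr}(Z\Sigma)-2\operatorname{Tr}(ZBDY)\lesssim1+\sqrt{V\operatorname{Tr}Y}.$$

Finally, (6) gives $V+\|D\|^2\lesssim\|D\|\|N\|$, and (c) follows. ∎

By (b), all eigenvalues of $Y$ lie between $c/(1+V)$ and $C(1+V)$. Consequently,
$$-\dot V\gtrsim(1+V)^{-|2-\gamma|}\|N\|^2\gtrsim(1+V)^{-|2-\gamma|}\,V.\tag{7}$$
This recovers exponential convergence on each sublevel set. In particular, the *convergence time*
$$T_\gamma(\alpha)=\inf\{t\ge0:\ V(K_t)\le1\text{ for every }K_0\text{ with }V(K_0)\le\alpha\}$$
is finite for each $\alpha$.

## 4 Uniform Convergence on $\mathcal H$

In this section we show that suitable exponents make $T_\gamma$ bounded.

**Theorem 4.1.** Suppose that $m=1$ and $1<\gamma<2$, or that $\operatorname{rank}B=n$ and $1<\gamma<3$. There are $C,p,r>0$, depending only on $A,B,Q,R,\Sigma$ and $\gamma$, such that the solution of (2) satisfies
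$$f(K_t)-f(K_*)+\|K_t-K_*\|^2\le C\,t^{-p}e^{-rt}\qquad\text{for all }K_0\in\mathcal H,\ t>0.\tag{8}$$

The fully actuated case will follow quickly from (7). The single-input case needs preparation, and we assume $m=1$ in §4.1 and §4.2. Thus $R$ is a scalar and gains are row vectors.

### 4.1 The reflected gain

The quasi-Newton update $K-2\eta R^{-1}N$ is studied in [5, §6] for $\eta<1$. At $\eta=1$ it reflects $K$ through Kleinman's update $R^{-1}B^\top X$. We denote the error of this reflected gain by
$$E=D-2R^{-1}N.$$
The relation $N=RD-B^\top P$ and identity (5) become
$$N=\tfrac R2(D-E),\qquad B^\top P=\tfrac R2(D+E),\qquad A_*^\top P+PA_*=\tfrac R2(D^\top E+E^\top D).\tag{9}$$
The map $P\mapsto A_*^\top P+PA_*$ is fixed and invertible. Proposition 2.1(b) and Lemma 3.1(a) therefore give
$$V\asymp\|D\|\,\|E\|.\tag{10}$$

The key observation is that when both factors in (10) are large, $E$ cannot avoid the large eigenvalues of $Y$. The proof uses a form of Kalman's return difference identity [16], and the classical fact that a nonzero reactance function has a pole on the extended imaginary axis. Put $g(\zeta)=(\zeta I-A_*)^{-1}B$.

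**Lemma 4.2.** Let $K_j\in\mathcal H$ satisfy
$$\|D_j\|\to\infty,\qquad\|E_j\|\to\infty,\qquad D_j/\|D_j\|\to d,\qquad E_j/\|E_j\|\to e.$$

(a) The real rational function $h(\zeta)=eg(\zeta)/dg(\zeta)$ is not identically zero, and $\operatorname{Re}h=0$ on the imaginary axis away from its poles. In particular, $e\ne\pm d$.

(b) For every $s>0$, we have $\|E_j\|_{Y_j^s}/\|E_j\|\to\infty$.

*Proof.* (a) By controllability, neither $dg$ nor $eg$ vanishes identically. Evaluate the last identity in (9), as a Hermitian form, at $g=g(i\omega)$. Since $A_*g=i\omega g-B$, we obtain
$$\operatorname{Re}\big(\overline{D_jg}\;E_jg\big)=-\operatorname{Re}\big((D_j+E_j)g\big).$$
Dividing by $\|D_j\|\|E_j\|$ and passing to the limit gives $\operatorname{Re}(\overline{dg}\;eg)=0$.

(b) Suppose the ratio is bounded along a subsequence. Passing to a further subsequence, we may assume that each ordered eigenvalue of $Y_j$ converges in $[0,\infty]$. Let $q_j$ be the orthogonal projection of $E_j/\|E_j\|$ onto the eigenvectors whose eigenvalues have finite limits. The other components tend to zero, because the ratio is bounded. Hence $q_j\to e$, and $q_jY_jq_j^\top$ is bounded.

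Since $\Sigma\succ0$, the functions $t\mapsto q_j\exp(tA_{K_j})$ are bounded in $L^2(0,\infty)$. Taking Laplace transforms and using the Cauchy–Schwarz inequality gives
$$\|q_j(\zeta I-A_{K_j})^{-1}\|\le\frac{C}{\sqrt{\operatorname{Re}\zeta}},\qquad\operatorname{Re}\zeta>0.\tag{11}$$

The function $1+D_jg(\zeta)=\det(\zeta I-A_{K_j})/\det(\zeta I-A_*)$ has no zeros in the right half-plane. There we may define
$$h_j(\zeta)=\frac{\|D_j\|\,q_jg(\zeta)}{1+D_jg(\zeta)},$$
and $h_j(\zeta)\to h(\zeta)$ whenever $dg(\zeta)\ne0$.

Fix $\zeta_0>0$ with $dg(\zeta_0)\ne0$. We have
$$(\zeta I-A_{K_j})g(\zeta)=B\big(1+D_jg(\zeta)\big),$$
$$(\zeta I-A_{K_j})g(\zeta_0)=B\big(1+D_jg(\zeta_0)\big)+(\zeta-\zeta_0)g(\zeta_0).$$
Eliminating $B$ between these equations yields
$$h_j(\zeta_0)-h_j(\zeta)=(\zeta-\zeta_0)\,\frac{\|D_j\|}{1+D_jg(\zeta_0)}\;q_j(\zeta I-A_{K_j})^{-1}g(\zeta_0).$$
The scalar fraction converges to $1/dg(\zeta_0)$. By (11), it follows that
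$$|h(\zeta)-h(\zeta_0)|\le\frac{C\,|\zeta-\zeta_0|}{\sqrt{\operatorname{Re}\zeta}}$$
at all but finitely many points of the open right half-plane.

This bound excludes poles of $h$ in the open right half-plane. It excludes a pole at $i\omega$, which would give $|h(i\omega+\varepsilon)|\ge c/\varepsilon$ for small $\varepsilon>0$. It also excludes a pole at infinity, which would give at least linear growth along the positive real axis.

Thus $h$ is analytic on the closed right half-plane, including infinity. By (a) and the maximum principle, $\operatorname{Re}h$ vanishes there. Since $h$ is real on the real axis, $h\equiv0$. This contradicts (a). ∎

The divergence in (b) automatically has a polynomial rate.

**Corollary 4.3.** For each $s>0$ there are $\theta,L_0>0$ such that
$$\|E\|_{Y^s}^2\ge L^\theta\|E\|^2\qquad\text{whenever }\ \min\{\|D\|,\|E\|\}\ge L\ge L_0.$$

*Proof.* Choose a positive integer $k$ with $1/k\le s$. Let $\psi(L)$ be the minimum of $L$ and
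$$\inf\big\{\|E\|^2_{Y^{1/k}}/\|E\|^2:\ K\in\mathcal H,\ \|D\|\ge L,\ \|E\|\ge L\big\},$$
with $\inf\emptyset=\infty$. By Lemma 4.2(b) and compactness of the unit sphere, $\psi(L)\to\infty$.

The set $\mathcal H$ is semialgebraic by the Routh–Hurwitz criterion. The maps $K\mapsto E$ and $K\mapsto Y$ are rational, and $Y^{1/k}$ is the unique $Z\succ0$ with $Z^k=Y$. Proposition 2.1(c) therefore gives $\psi(L)\ge L^\theta$ for large $L$. By Proposition 2.1(a),
$$\|E\|_{Y^s}^2/\|E\|^2\ge\psi(L)^{ks}\ge L^\theta.\qquad∎$$

### 4.2 A Lyapunov functional

We now show that far from the optimum, either the gain or the cost decreases at a superlinear rate. The first alternative uses $\gamma>1$, and the second uses $\gamma<2$.

**Lemma 4.4.** Let $m=1$ and $1<\gamma<2$. There are $\delta,\kappa,c,W_0>0$ such that the right derivative of
$$W=\max\{\|D\|^2,\ V^{1+\delta}\}$$
along (2) is at most $-cW^{1+\kappa}$ whenever $W\ge W_0$.

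*Proof.* Put $\sigma=\gamma-1$ and $s=2-\gamma$, both in $(0,1)$. With $\theta$ from Corollary 4.3, set
$$\delta=\min\{1/4,\ \theta/8\},\qquad\kappa=\frac{\sigma\delta}{1+\delta}.$$
It suffices to bound the derivative of each term that attains the maximum. Below, $W_0$ is taken sufficiently large.

*Case 1: $W=\|D\|^2$.* Here
$$V/\|D\|^2\le W^{-\delta/(1+\delta)}.\tag{12}$$
Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $Y$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We claim that $|Dv_1|\ge\|D\|/2$. This is clear when $n=1$.

When $n\ge2$, the span of $v_1$ and $v_2$ contains a unit vector $z$ with $z^\top B=0$. By (1),
$$\lambda_1(\Sigma)\le z^\top\Sigma z=-2z^\top AYz\le2\|A\|\lambda_2.$$
Thus $\lambda_2\gtrsim1$, and
$$\|D\|^2-|Dv_1|^2\le\|D\|_Y^2/\lambda_2\lesssim V.$$
The claim now follows from (12).

By (10) and (12), we also have $\|E\|\le\|D\|/4$. Hence
$$\|E\|_{Y^{-\sigma}}\le\lambda_1^{-\sigma/2}\|E\|\le\tfrac12\lambda_1^{-\sigma/2}|Dv_1|\le\tfrac12\|D\|_{Y^{-\sigma}}.$$
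Using (2), (9), Proposition 2.1(a) and (12), we conclude that
$$\frac{d}{dt}\|D\|^2=-2R\,DY^{-\sigma}(D-E)^\top\le-R\|D\|^2_{Y^{-\sigma}}\le-c\|D\|^2\Big(\frac{\|D\|^2}{V}\Big)^{\sigma}\le-cW^{1+\kappa}.$$

*Case 2: $W=V^{1+\delta}$.* We claim that $\|E\|_{Y^s}^2\gtrsim V^{1+\delta}$.

If $\|D\|\le V^{1/4}$, then (10) and Lemma 3.1(b) give
$$\|E\|_{Y^s}^2\ge\lambda_1(Y)^s\|E\|^2\gtrsim V^{-1/4}V^{3/2}\ge V^{1+\delta}.$$
Suppose instead that $\|D\|>V^{1/4}$. By (10), $\|E\|^2\gtrsim V^{1-\delta}\ge V^{3/4}$. Corollary 4.3 therefore applies with $L=V^{1/4}$, and gives
$$\|E\|_{Y^s}^2\gtrsim V^{1-\delta+\theta/4}\ge V^{1+\delta}.$$
This proves the claim.

On the other hand, Proposition 2.1(a) gives
$$\|D\|_{Y^s}^2\le\|D\|^{2(1-s)}\|D\|_Y^{2s}\lesssim V^{1+\delta-s\delta},$$
which is of lower order. By (3) and (9),
$$\dot V=-R^2\|D-E\|^2_{Y^s}\le-cV^{1+\delta}.$$
Hence $\frac{d}{dt}V^{1+\delta}\le-cV^{1+2\delta}\le-cW^{1+\kappa}$. ∎

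*Proof of Theorem 4.1.* In the single-input case, Lemma 4.4 and the comparison principle give
$$W(K_t)\le\max\{W_0,\ (c\kappa t)^{-1/\kappa}\}$$
for every $K_0\in\mathcal H$.

In the fully actuated case, Lemma 3.1 gives
$$V\lesssim\|B^\top P\|=\|RD-N\|\lesssim\|N\|.$$
Thus $\|N\|^2\gtrsim V(1+V)$, and the first inequality in (7) yields
$$-\dot V\gtrsim V(1+V)^{1-|2-\gamma|}.\tag{13}$$
This holds for every $\gamma\ge0$. If $\beta=1-|2-\gamma|>0$, it implies $V(K_t)\le(ct)^{-1/\beta}$.

In both cases we have $V(K_t)\le Ct^{-p}$ for $0<t\le1$, with constants independent of $K_0$. In particular, all trajectories lie in one fixed sublevel set at time $1$. By (7), $V(K_t)\le Ce^{-rt}$ for $t\ge1$. Since $\|D\|^2\lesssim V+V^2$, we obtain (8) after adjusting the constants. ∎

## 5 Lower Bounds on the Convergence Time

We next show that neither range in Theorem 4.1 can be enlarged, and that some hypothesis on the inputs is needed. The examples have identity matrices $Q,R,\Sigma$. By the *double integrator* we mean
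$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

**Theorem 5.1.** The following hold for all sufficiently large $\alpha$.

(a) For every system, $T_\gamma(\alpha)\gtrsim\alpha^{1-\gamma}$ when $0\le\gamma<1$, and $T_1(\alpha)\asymp\log\alpha$.

(b) For the double integrator and $\gamma\ge2$,
$$T_\gamma(\alpha)\gtrsim\alpha^{(\gamma-1)(\gamma-2)/(\gamma+6)}\log\alpha.$$

(c) For the scalar system $\dot x=u$ and $\gamma\ge3$, we have $T_\gamma(\alpha)\gtrsim\log\alpha$.

(d) For the double integrator with two identical actuators, $B=\frac1{\sqrt2}\begin{pmatrix}0&0\\1&1\end{pmatrix}$, we have $T_\gamma(\alpha)\gtrsim\log\alpha$ for every $\gamma\ge0$.

*Proof.* (a) By pole placement, choose $\bar K\in\mathcal H$ and a nonzero row vector $\ell$ with $\ell A_{\bar K}=-\ell$. By controllability, there is $w$ with $\ell Bw=1$. For $\mu\ge1$, let
$$K_0=\bar K+(\mu-1)w\ell.$$
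Then $\ell A_{K_0}=-\mu\ell$, and $A_{K_0}$ agrees with $A_{\bar K}$ on the invariant subspace $\ker\ell$. Hence $K_0\in\mathcal H$.

The closed-loop state solves
$$\dot x=A_{\bar K}x-(\mu-1)e^{-\mu t}Bw\ell x(0).$$
The forcing term is bounded in $L^1$ uniformly in $\mu$, so $Y(K_0)$ is bounded. Also $\ell Y(K_0)\ell^\top=\ell\Sigma\ell^\top/(2\mu)$. It follows that
$$V(K_0)\lesssim\mu,\qquad\operatorname{Tr}(D_0B)=\mu+O(1).$$
Take $\mu$ to be a small fixed multiple of $\alpha$, so that $V(K_0)\le\alpha$. At time $T=T_\gamma(\alpha)$ we have $\|D_T\|\lesssim1$.

For $\gamma<1$, Lemma 3.1(b) and (3) give
$$\Big|\frac{d}{dt}(1+\|D\|)^{1-\gamma/2}\Big|\lesssim\|\dot K\|_{Y^\gamma}=\sqrt{-\dot V}.$$
Integrating and using the Cauchy–Schwarz inequality, we get $\mu^{1-\gamma/2}\lesssim1+\sqrt{T\mu}$. Hence $T\gtrsim\mu^{1-\gamma}$.

For $\gamma=1$,
$$\frac{d}{dt}\operatorname{Tr}(e^{2Rt}DB)=2\operatorname{Tr}(e^{2Rt}B^\top PB)\ge0.$$
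Thus $\|e^{2RT}\|\gtrsim\mu$, and $T\gtrsim\log\mu$.

For the upper bound at $\gamma=1$ we follow [11]. Put $U=\operatorname{Tr}(D^\top DY_*)$. Along any trajectory, (6) gives $\dot U\le-2V-2\lambda_1(R)U$. Hence $U+V$ decays exponentially at a fixed rate, and its initial value is $O(\alpha^2)$.

(c) Here $V=(k-1)^2/(2k)$, and the flow is
$$\dot k=(k^{-1}-k)(2k)^{\gamma-1}.\tag{14}$$
For $\gamma\ge3$ and $k\le1$, we have $\dot k\le2^{\gamma-1}k$. The trajectory from $k=1/\alpha$ gives the claim.

Parts (b) and (d) are proved in Appendix A. ∎

**Corollary 5.2.** An estimate of the form (8) holds for every controllable single-input system if and only if $1<\gamma<2$. It holds for every fully actuated system if and only if $1<\gamma<3$. No exponent gives (8) for every controllable system.

*Remark.* Theorem 4.1 concerns the flow. It does not carry over to forward Euler with a fixed stepsize: for $\gamma>1$, one such step for (14) leaves $\mathcal H$ when $k$ is large enough.

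## 6 Gradient Dominance on $\mathcal H$

The estimate in [5, §5] has the form $V(K_t)\le e^{-rt}V(K_0)$. By (3), the rate $r$ can be chosen independently of $K_0$ exactly when
$$\|N\|^2_{Y^{2-\gamma}}\gtrsim V\qquad\text{on all of }\mathcal H.\tag{15}$$
This is global gradient dominance in the metric $Y^\gamma$. Let $\Gamma$ be the set of $\gamma\ge0$ for which (15) holds.

**Theorem 6.1.**

(a) If $\operatorname{rank}B=n$, then $\Gamma=[1,3]$.

(b) If $n=2$ and $m=1$, then $\Gamma\cap[0,2]=[1,2]$. For the double integrator, $\Gamma=[1,2]$.

(c) If $n\ge3$ and $\operatorname{rank}B<n$, then $\Gamma\cap[0,2]=\{2\}$.

In particular, $\gamma=2$ is the only exponent that belongs to $\Gamma$ for every system.

The three cases are exhaustive when $B$ has full column rank. For (c) we need gains of large cost whose Riemannian gradient is comparatively small. The next lemma bounds the gradient one closed-loop mode at a time.

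**Lemma 6.2.** Let $F=-\sum_\mu\mu\Pi_\mu$ be diagonalizable, with eigenvalues $-\mu<0$ and spectral projectors $\Pi_\mu$. Suppose the range of $A-F$ lies in that of $B$. Then there is $K$ with $A_K=F$ such that, for $0\le s\le1$,
$$\|N\|_{Y^s}\lesssim\sum_\mu\mu^{-s/2}(1+\mu)^2\,\|G_\mu\|\,\|\Pi_\mu\|,\qquad G_\mu=(\mu I-F)^{-1}B.\tag{16}$$

*Proof.* Let $S$ be the pseudoinverse of $BR^{-1}B^\top$, and take $K=R^{-1}B^\top S(A-F)$. Then $A_K=F$. Multiplying the equation for $X$ on the right by $\Pi_\mu$ gives
$$B^\top X\Pi_\mu=G_\mu^\top(Q+K^\top RK)\Pi_\mu.$$
Moreover,
$$B(I-KG_\mu)=(\mu I-A)G_\mu,\qquad RK\Pi_\mu=B^\top S(\mu I+A)\Pi_\mu.$$
Combining these identities, we obtain
$$N\Pi_\mu=G_\mu^\top\big[(\mu I-A)^\top S(\mu I+A)-Q\big]\Pi_\mu.$$
Since $\Pi_\mu Y\Pi_\mu^\top=\Pi_\mu\Sigma\Pi_\mu^\top/(2\mu)$, Proposition 2.1(a) gives $\|N\Pi_\mu\|_{Y^s}\lesssim\mu^{-s/2}\|N\Pi_\mu\|$. Summing over $\mu$ proves (16). ∎

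*Proof of Theorem 6.1.* Lemma 3.1(c) shows that $2\in\Gamma$. If $\gamma\in\Gamma$, then $T_\gamma(\alpha)\lesssim\log\alpha$. Theorem 5.1 therefore excludes $\gamma<1$ for every system, and $\gamma>2$ for the double integrator.

(a) By (13), $[1,3]\subseteq\Gamma$. For $\gamma>3$, choose bounded gains with $A_K=-\varepsilon I$ and let $\varepsilon\to0$. Then $Y=\Sigma/(2\varepsilon)$, and Lemma 3.1 gives $V\asymp1/\varepsilon$ and $\|N\|\lesssim1/\varepsilon$. Hence
$$\|N\|^2_{Y^{2-\gamma}}\lesssim\varepsilon^{\gamma-4}=o(V).$$

(b) Let $s=2-\gamma\in(0,1]$, and suppose that $\|N\|^2_{Y^s}=o(V)$ along a sequence of gains. Let $v_1,v_2$ be orthonormal eigenvectors of $Y$, with eigenvalues $\lambda_1\le\lambda_2$.

By Lemma 3.1, $\lambda_1\to0$, and therefore $\|D\|\to\infty$ and $V\to\infty$. The same lemma gives
$$1/\lambda_1\lesssim\|D\|\lesssim\lambda_1\|D\|^2\lesssim\lambda_1^s\|N\|^2=o(V).$$
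Thus $\|E\|\to\infty$ by (10), and $\lambda_2|Dv_2|^2\gtrsim V$ by Lemma 3.1(a).

Next, $BDY+YD^\top B^\top=A_*Y+YA_*^\top+\Sigma$. Proposition 2.1(b) gives
$$\lambda_2|Dv_2|\le\|DY\|\lesssim1+\lambda_2.$$
It follows that $V\lesssim\lambda_2+1/\lambda_2$. Since $1/\lambda_2=o(V)$, we obtain $\lambda_2\gtrsim V$. Hence $\lambda_1\lambda_2\gtrsim1$, and $Dv_2$ is bounded.

Pass to a subsequence along which the directions of $D$ and $E$ converge. The first limit is orthogonal to the limiting direction of $v_2$, and by Lemma 4.2(a) the second is not parallel to the first. Hence $|Ev_2|\ge c\|E\|$ eventually, and so $|Nv_2|\ge c\|E\|$ by (9). Therefore
$$2\|N\|^2_{Y^s}\ge\lambda_1^s\|N\|^2+\lambda_2^s|Nv_2|^2\ge c(\lambda_1\lambda_2)^{s/2}\|D\|\|E\|\ge cV,$$
a contradiction.

(c) For each $s\in(0,1]$, Appendix B uses Lemma 6.2 to construct gains with $\|N\|^2_{Y^s}/V\to0$. ∎

*Remark.* For a single-input system of order at least three, the flows with $1<\gamma<2$ converge uniformly on $\mathcal H$ although none of them satisfies (15). The flow with $\gamma=2$ always satisfies (15), yet it need not converge uniformly. Ranking these flows by gradient dominance can therefore give the wrong order.

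## 7 Concluding Remarks

The exponent in the metric of [5] determines how the convergence time depends on the initial gain. For controllable single-input systems, every exponent strictly between $1$ and $2$ gives an error bound independent of that gain, and no other exponent does so for the whole class. Global gradient dominance selects a different exponent, $\gamma=2$.

Several questions remain open. The single-input constants in (8) are not explicit, because Corollary 4.3 rests on a compactness argument. The two-input example in Theorem 5.1(d) has redundant actuators, and we have not determined the growth of $T_\gamma$ for $1<\gamma<2$ when $1<\operatorname{rank}B<n$. Finally, for underactuated systems and $\gamma>2$, we have only a counterexample to (15), not a classification.

## Appendix A. The Double Integrator in Theorem 5.1

In part (d), an orthogonal change of inputs turns $B$ into $\begin{pmatrix}0&0\\1&0\end{pmatrix}$ and preserves the flow. Write $k=(k_1,k_2)$ and $z=(z_1,z_2)$ for the rows of $K$. Then $\mathcal H=\{k_1,k_2>0\}$, and solving (1) gives
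$$2k_1k_2\,Y=\begin{pmatrix}k_2^2&-k_1k_2\\-k_1k_2&k_1^2\end{pmatrix}+k_1I+\begin{pmatrix}1&0\\0&0\end{pmatrix}.\tag{17}$$
The rows of $N$ are $\nu/2$ and $z$, where
$$\nu_1=k_1-\frac{1+z_1^2}{k_1},\qquad\nu_2=k_2-\frac1{k_2}\Big(1+z_2^2+k_1+\frac{1+z_1^2}{k_1}\Big).\tag{18}$$
With $\sigma=\gamma-1$, the flow is
$$\dot k=-\nu Y^{-\sigma},\qquad\dot z=-2zY^{-\sigma}.$$
The set $\{z=0\}$ is invariant and carries the flow of the single-input double integrator. Once (b) is proved, it therefore suffices to prove (d) for $0<\sigma<1$.

**Proof of (b).** Let $z=0$ and $\sigma\ge1$. The asymptotics below hold as $k_1\to\infty$, uniformly for $0<k_2\le2$. By (17),
$$\lambda_1(Y)\sim\frac1{2k_2},\qquad\lambda_2(Y)\sim\frac{k_1}{2k_2}.$$
The corresponding eigenvectors are $v_1=(\cos\varphi,\sin\varphi)^\top$ and $v_2=(-\sin\varphi,\cos\varphi)^\top$, with $\varphi\sim k_2/k_1$. By (18), $\nu v_1\sim k_1$ and $\nu v_2\sim-k_1/k_2$. Hence
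$$\dot k_1\sim-(2k_2)^\sigma k_1,\qquad\dot k_2=(2k_2)^\sigma\Big[(1+o(1))\frac{k_1^{1-\sigma}}{k_2}-(1+o(1))k_2\Big].$$

For large $L$, put $\delta=2L^{(1-\sigma)/2}\le2$ and start at $k=(L^2,\delta)$. If $k_1\ge L$ and $k_2=\delta$, then $k_1^{1-\sigma}/k_2\le\delta/4$, so $\dot k_2<0$. As long as $k_1\ge L$, we therefore have $k_2\le\delta$ and $\dot k_1\ge-2(2\delta)^\sigma k_1$.

The trajectory must reach $k_1=L$ before it enters the bounded set $\{V\le1\}$. This takes time at least
$$\frac{\log L}{2(2\delta)^\sigma}\asymp L^{\sigma(\sigma-1)/2}\log L.$$
By (17), the initial cost $\operatorname{Tr}Y+kYk^\top$ is $O(L^4/\delta)=O(L^{(\sigma+7)/2})$. Taking $L$ to be a small multiple of $\alpha^{2/(\sigma+7)}$ proves (b). ∎

**Proof of (d).** Let $0<\sigma<1$. Introduce coordinates by
$$k=\rho u,\qquad z=\rho(\xi u+\eta w),\qquad u=(\cos\vartheta,\sin\vartheta),\qquad w=(-\sin\vartheta,\cos\vartheta),$$
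and consider the box
$$\mathcal B=\{\pi/6\le\vartheta\le\pi/3,\ \ |\xi|\le\xi_0,\ \ 1/2\le\eta\le2\}.$$
The estimates below are uniform on $\mathcal B$ as $\rho\to\infty$.

Without its last term, the right side of (17) has eigenvectors $u^\top,w^\top$ and spectral gap $\rho^2$. Consequently,
$$Y^{-\sigma}=a\,u^\top u+b\,w^\top w+O(\rho^{\sigma-2}),\qquad a\asymp\rho^\sigma,\quad b\asymp1.$$
By (18), $\nu=k-(z_1^2/k_1,\ z_2^2/k_2)+O(1)$. It follows that
$$\dot\rho/\rho=-a(1-\xi^2-\eta^2)+o(1),\qquad\dot\vartheta=-b\chi+o(1),$$
where
$$\chi=\frac{z_1^2\tan\vartheta-z_2^2\cot\vartheta}{\rho^2}.$$
This is a continuous function of $(\vartheta,\xi,\eta)$, equal to $-2\eta^2\cot2\vartheta$ at $\xi=0$. Fix $\xi_0\in(0,1/2)$ so small that $\chi<0$ on the face $\vartheta=\pi/6$ and $\chi>0$ on the face $\vartheta=\pi/3$.

The equation for $z$ gives
$$\frac{d}{dt}(\rho\xi)=-2a\rho\xi+O(\rho),\qquad\frac{d}{dt}(\rho\eta)=O(\rho).$$
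Therefore
$$\dot\xi=-a\xi(1+\xi^2+\eta^2)+O(1),\qquad\dot\eta=a\eta(1-\xi^2-\eta^2)+O(1).$$
Since $a\to\infty$, there is $\bar\rho$ such that the vector field points into $\mathcal B$ on all six faces whenever $\rho\ge\bar\rho$. Enlarge $\bar\rho$ so that $V>1$ whenever $\rho\ge\bar\rho$.

A trajectory starting in $\mathcal B$ with $\rho(0)>\bar\rho$ stays in $\mathcal B$ until $\rho=\bar\rho$. During this time $\frac{d}{dt}\log(\rho\eta)\ge-C$, so the time is at least $c\log\rho(0)-C$. The matrix $Y$ is bounded in this region, so the initial cost is $O(\rho(0)^2)$. This proves (d). ∎

## Appendix B. Construction of the Gains in Theorem 6.1(c)

Fix $s\in(0,1]$. A fixed change of basis alters $\operatorname{Tr}Y$ and the right side of (16) only by bounded factors. We may therefore estimate both in the basis of Proposition 2.1(d).

Let $F$ be the companion matrix of a monic polynomial $p$ of degree $l$ with simple roots, and put $\mathbf v(\zeta)=(1,\zeta,\dots,\zeta^{l-1})^\top$. Then
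$$(\zeta I-F)^{-1}e_l=\frac{\mathbf v(\zeta)}{p(\zeta)},\qquad\Pi_\mu=\frac{\mathbf v(-\mu)\,\ell_\mu}{p'(-\mu)},\tag{19}$$
where $\ell_\mu$ is the row of coefficients of $p(\zeta)/(\zeta+\mu)$ in increasing degree.

We also use the following consequence of Lemma 3.1(b). For any closed-loop trajectory with $\|x(0)\|\lesssim1$,
$$1+V\gtrsim\operatorname{Tr}Y\gtrsim\int_0^\infty\|x(t)\|^2\,dt.\tag{20}$$

**The case $\operatorname{rank}B=1$.** For small $\varepsilon$ and large $\rho$, let $F$ be the companion matrix of
$$p(\zeta)=(\zeta+\varepsilon)(\zeta+2\varepsilon)(\zeta+\rho)\prod_{j=1}^{n-3}(\zeta+j).$$
Formula (19) gives the following bounds.

| $\mu$ | $\lVert G_\mu\rVert$ | $\lVert\Pi_\mu\rVert$ |
|---|---|---|
| $\varepsilon,\ 2\varepsilon$ | $O(\varepsilon^{-2}\rho^{-1})$ | $O(\varepsilon^{-1})$ |
| $1,\dots,n-3$ and $\rho$ | $O(\rho^{-1})$ | $O(1)$ |

By Lemma 6.2,
$$\|N\|_{Y^s}^2\lesssim\varepsilon^{-6-s}\rho^{-2}+\rho^{2-s}.$$

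The initial state $(\mathbf v(-\varepsilon)-\mathbf v(-2\varepsilon))/\varepsilon$ is bounded. The first coordinate of its trajectory is $(e^{-\varepsilon t}-e^{-2\varepsilon t})/\varepsilon$, whose squared $L^2$ norm is $1/(12\varepsilon^3)$. Thus $V\gtrsim\varepsilon^{-3}$ by (20).

Since $(3+s)(2-s)<6$, we can take $\rho=\varepsilon^{-b}$ with
$$\frac{3+s}{2}<b<\frac3{2-s}.$$
Then $\|N\|^2_{Y^s}=o(\varepsilon^{-3})$ as $\varepsilon\to0$, so $\|N\|^2_{Y^s}/V\to0$.

**The case $2\le q=\operatorname{rank}B<n$.** Now $n_1\ge2$. Let $\tau\to\infty$, and put
$$\varepsilon=\tau^{-2},\qquad\rho=M\tau^3,$$
where $M=M(\tau)\ge1$ is so large that $\rho^{1-s/2}\le M$.

Let the diagonal blocks $F_i$ of $F$ be the companion matrices of
$$p_1=(\zeta+\varepsilon)(\zeta+\rho)\pi_1,\qquad p_i=(\zeta+\tau)\pi_i\quad(i\ge2).$$
Here the $\pi_i$ are fixed monic polynomials of the required degrees, and the roots of $\pi_1\cdots\pi_q$ are distinct negative integers. Add a single off-diagonal entry $M\tau$, in the last row of block 2 and the first column of block 1. The matrix $F$ is diagonalizable, because each $F_i$ has simple spectrum and the spectra of $F_1$ and $F_2$ are disjoint.

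Put
$$g_i(\zeta)=(\zeta I-F_i)^{-1}e_{n_i},\qquad h_1(\zeta)=e_1^\top(\zeta I-F_1)^{-1}.$$
The only nonzero off-diagonal block of $(\zeta I-F)^{-1}$ is $M\tau\,g_2(\zeta)h_1(\zeta)$. Hence
$$\|G_\mu\|\lesssim\sum_i\|g_i(\mu)\|+\frac{M\tau\|g_2(\mu)\|}{p_1(\mu)}.$$
For $\mu>0$, we have $p_1(\mu)\gtrsim M\tau(1+\mu)^{n_1-1}$ and $p_i(\mu)\gtrsim\tau(1+\mu)^{n_i-1}$ for $i\ge2$. Also $p_i(\rho)\ge\rho^{n_i}$ for every $i$. Therefore
$$\|G_\mu\|\lesssim1/\tau\quad(\mu\ne\rho),\qquad\|G_\rho\|\lesssim1/\rho.$$

By (19), the spectral projectors of each $F_i$ are bounded uniformly in the parameters. The off-diagonal block of $\Pi_\mu$ is the residue of $M\tau g_2h_1$ at $-\mu$. Exactly one of $g_2,h_1$ has a pole at each root of $p_1p_2$. The table bounds the residue of that factor and the value of the other.

| Point $-\mu$ | Factor $g_2$ | Factor $h_1$ |
|---|---|---|
| $-\varepsilon$, or a root of $\pi_1\pi_2$ | $O(1/\tau)$ | $O(1)$ |
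| $-\tau$ | $O(1)$ | $O(1/\tau)$ |
| $-\rho$ | $O(1/\rho)$ | $O(1)$ |

Thus $\|\Pi_\mu\|\lesssim M$ for $\mu\ne\rho$, and $\|\Pi_\rho\|\lesssim1$. Lemma 6.2 now gives
$$\|N\|_{Y^s}\lesssim M\big(\tau^{s-1}+\tau^{-1}+\tau^{1-s/2}\big)+\rho^{1-s/2}\lesssim M\tau^{1-s/2}.$$

Finally, start block 1 at its eigenvector $\mathbf v(-\varepsilon)$ and the other blocks at zero. The first coordinate $y$ of block 2 has Laplace transform
$$\hat y(\zeta)=\frac{M\tau}{(\zeta+\varepsilon)p_2(\zeta)}.$$
By the Cauchy–Schwarz inequality,
$$\int_0^\infty y^2\,dt\ge2\varepsilon\,\hat y(\varepsilon)^2\gtrsim M^2\tau^2.$$
By (20), $V\gtrsim M^2\tau^2$. Hence $\|N\|^2_{Y^s}/V\lesssim\tau^{-s}\to0$. ∎
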